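\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newenvironment{proof}{\noindent{\sc Proof.}}{\hfill$\Box$\medskip}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\der}{{\sf Der}}

\title{Chasing Tables with Nulls and Functional Dependencies:\\
Near-Linear Time or as Hard as Finding Short Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laurent and Spyratos associate a unique limit interpretation $I^*$ with every table that has nulls and functional dependencies. This interpretation determines which tuples are true and which are inconsistent. They compute it in time $\bigO(n^3\delta^2)$, where $n$ is the number of rows and $\delta$ measures the size of the conflicts.

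\noindent We classify all fixed \emph{designs}, each consisting of a set of dependencies and a family of permitted row schemas, as \emph{tame} or \emph{wild}. Assuming that neither triangles nor 4-cycles can be detected in almost linear time, the tame designs are exactly those for which $I^*$ can be computed in almost linear time.

\noindent Our contributions are: (a) an algorithm that, for every tame design, computes a linear-size representation of $I^*$ in expected time $\bigO(n\log n)$, whatever the value of $\delta$; (b) for every wild design, a reduction from triangle or 4-cycle detection; (c) a test for tameness, which is polynomial when the row schemas are specified by {\tt not null} constraints; and (d) a similar dichotomy for the consistent answers to projection queries over tame designs.
\end{abstract}

\section{Introduction}\label{sec:intro}

A table that collects data from several sources usually has missing values, and it often violates its functional dependencies. The classical chase stops at the first violation. In the approach of Laurent and Spyratos \cite{LS23}, the inference goes on and conflicting values accumulate in the cells. Their Theorem~1 states that this process has a unique limit $I^*$, which captures exactly the consequences of the table and its dependencies. Consistent answers to queries are then defined from $I^*$.

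\begin{figure}[ht]
\centering\small
\begin{tabular}{c|ccc}
$T$&$Street$&$City$&$Zip$\\\hline
1&$s$&$c$&$z$\\
2&$s'$&$c'$&$z$\\
3&$s$&$c'$&$z'$
\end{tabular}
\qquad$\Longrightarrow$\qquad
\begin{tabular}{c|ccc}
$\Sigma^*$&$Street$&$City$&$Zip$\\\hline
1&$s$&$c,c'$&$z,z'$\\
2&$s'$&$c,c'$&$z$\\
3&$s$&$c,c'$&$z,z'$
\end{tabular}
\caption{An inconsistent table and its limit}\label{fig:zip}
\end{figure}

As an illustration, take the table of Figure~\ref{fig:zip} with $Zip\to City$ and $Street\,City\to Zip$. Rows 1 and 2 have the same zip code, so both receive the cities $c$ and $c'$. Row 1 now shares the pair $sc'$ with row 3, so these two rows pool their zip codes, and then their cities. The first inference is found by grouping equal values. The second depends on a value lying in the intersection of two different cells, and such intersections are harder to find.

The m-Chase algorithm of \cite{LS23} compares all pairs of rows repeatedly. Its stated cost on $n$ rows is $\bigO(n^3\delta^2)$, where $\delta$ is the largest number of conflicting values attached to one value of a left-hand side. For the special case of star schemas, the same authors later obtained $\bigO(n\log n)$ algorithms \cite{LS25}. This raises the question of which dependencies allow such a running time.

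The answer cannot be found by inspecting the dependencies one at a time. We shall see that $\{E\to B,\ BC\to A\}$ is hard, although each of its members is easy, and that it becomes easy again when $B\to E$ is added. The positions where nulls may occur also matter. We therefore classify \emph{designs}, which specify both the dependencies and the permitted row schemas. A finite criterion divides them into tame and wild ones, and we prove the following.
\begin{enumerate}
\item For every fixed tame design, $I^*$ can be computed, in a representation of linear size, in expected time $\bigO(n\log n)$. The same total time suffices to maintain it under insertions.
\item For every fixed wild design, computing $I^*$ is at least as hard as detecting a triangle or, up to a logarithmic factor, a 4-cycle in a graph. No almost linear algorithm is known for either problem. The dependencies of Figure~\ref{fig:zip} are wild, even without nulls.
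\item Tameness is decidable. It is decidable in polynomial time for designs given by {\tt not null} constraints, which include the setting of \cite{LS23}.
\item Over a fixed tame design, the consistent answer to a projection query either can be computed in expected time $\bigO(n\log n)$ or is at least as hard as detecting a triangle.
\end{enumerate}
Section~\ref{sec:sem} recalls the semantics. Section~\ref{sec:tame} gives the criterion and states the main theorem, and Section~\ref{sec:comp} proves it and applies it to queries. Earlier work is discussed in Section~\ref{sec:related} and open problems in Section~\ref{sec:concl}. Two proofs are placed in appendices.

\section{The Semantics of Tables}\label{sec:sem}

This section fixes the notation and restates the semantics of \cite{LS23} in terms of cells.

\subsection{Terminology and Notation}

The universe $U$ is a finite set of attributes with infinite, pairwise disjoint domains. Unions of attribute sets are written by concatenation, and an attribute is identified with its singleton. A \emph{tuple} $t$ assigns a constant $t.A$ to each attribute $A$ of a nonempty set $sch(t)\subseteq U$, and is null elsewhere. A \emph{table} $T$ is a finite family of tuples, called its \emph{rows}, each with its own identifier. We allow repeated rows for convenience; they have no effect on the semantics and may be deleted.

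A \emph{dependency} has the form $X\to A$ with $X\ne\emptyset$ and $A\notin X$. Dependencies are always taken from a given set $FD$, which need not be closed under implication.

\begin{definition}
A \emph{design} is a triple $\Delta=(U,FD,\R)$, where $\R$ is a family of nonempty subsets of $U$. A \emph{$\Delta$-table} is a table in which the schema of every row belongs to $\R$. We call $\Delta$ a \emph{not-null design} if, for some $N\subseteq U$, $\R$ consists of all nonempty $R$ with $N\subseteq R\subseteq U$.\hfill$\Box$
\end{definition}

The choice $N=\emptyset$ gives the tables of \cite{LS23}, and $N=U$ gives the tables without nulls. For a database with several relations, $\R$ is the family of their schemas. Running times refer to a word RAM in which a constant occupies one word. The design is fixed, except in Proposition~\ref{prop:test}.

For $W,V\subseteq U$, an \emph{exit of $W$ in $V$} is a dependency $X\to A$ with $X\subseteq W$ and $A\in V\setminus W$. We say that $W$ is \emph{closed in $V$} if it has no such exit; $W$ need not be a subset of $V$. A set closed in $V$ is closed in every subset of $V$, and an intersection of sets closed in $V$ is closed in $V$. We write $cl_V(Y)$ for the least superset of $Y$ that is closed in $V$.

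\subsection{The Limit Interpretation}

An \emph{interpretation} $I$ of $T$ assigns a set of identifiers to each constant of $T$. It extends to tuples and to sets of constants by intersection, and $I(t)$ must be nonempty for each row $t$. The \emph{inclusion constraint} requires that, for every $X\to A$, every tuple $x$ over $X$ and every $A$-value $a$,
\[
I(x)\cap I(a)\neq\emptyset\quad\Longrightarrow\quad I(x)\subseteq I(a).
\]
Start from the interpretation that maps each constant to the identifiers of the rows containing it. As long as the constraint fails for some $x$ and $a$, replace $I(a)$ by $I(a)\cup I(x)$; this step is called an \emph{expansion}.

Theorem~1 of \cite{LS23} states that the limit $I^*$ does not depend on the order of the expansions and satisfies the inclusion constraint. It also states that a nonempty set of constants has a nonempty image under $I^*$ exactly when it has one under every interpretation of $T$ satisfying the constraint. A tuple $x$ is \emph{true} if $I^*(x)\ne\emptyset$. It is \emph{inconsistent} if $I^*(x)\cap I^*(a)\neq\emptyset$ for some $A\in sch(x)$ and some $A$-value $a\ne x.A$, and \emph{consistent} otherwise.

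An \emph{m-tuple} $\sigma$ assigns to each attribute $A$ a finite set $\sigma(A)$ of $A$-values, called a \emph{cell}. Its schema $sch(\sigma)$ is the set of attributes with a nonempty cell. Tuples are viewed as m-tuples with at most one value per cell, and $\sqsubseteq$ denotes cell-wise inclusion. Two m-tuples \emph{overlap on $X$} if their $A$-cells intersect for every $A\in X$. Their \emph{overlap} is the largest such $X$.

A family of m-tuples is \emph{stable} if, for every $X\to A$, any two members that overlap on $X$ have equal $A$-cells. The \emph{limit} of $T$ is the family $\Sigma^*=(\sigma^*_t)_{t\in T}$, where $\sigma_t^*(A)$ is the set of $A$-values $a$ such that $I^*(a)$ contains the identifier of $t$. Thus $\Sigma^*$ and $I^*$ carry the same information.

\begin{lemma}\label{lem:least}
For every table $T$:
\begin{enumerate}
\item $\Sigma^*$ is the least stable family $(\sigma_t)_{t\in T}$ with $t\sqsubseteq\sigma_t$ for all $t$.
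\item A tuple $x$ is true if and only if $x\sqsubseteq\sigma^*_t$ for some $t$. It is inconsistent if and only if some such $t$ has $|\sigma_t^*(A)|\geq2$ for some $A\in sch(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
{\bf 1.} Stability of $\Sigma^*$ is a restatement of the inclusion constraint. Let $(\sigma_t)$ be any stable family containing the rows. An expansion for $X\to A$ adds $a$ to the $A$-cell of $t$ only if some row $u$ currently holds $a$ and overlaps $t$ on $X$. If the current cells are contained in those of $(\sigma_t)$, then $a\in\sigma_u(A)=\sigma_t(A)$. So the containment is preserved by every expansion.

\smallskip\noindent{\bf 2.} The identifier of $t$ belongs to $I^*(x)$ exactly when $x\sqsubseteq\sigma_t^*$, and both claims follow.
\end{proof}

A subfamily of a stable family is stable. By Lemma~\ref{lem:least}(1), adding rows to a table can therefore only enlarge the cells of the existing rows.

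\section{Tame and Wild Designs}\label{sec:tame}

We first describe the schemas that rows can reach as their nulls are filled, and then give the criterion.

\subsection{Attainable Schemas}

In the next definition, a pair $(S_0,S)$ describes a row that has values on $S_0$ so far and is meant to end with schema $S$. The set $J$ stands for the attributes on which two rows will finally agree.

\begin{definition}\label{def:att}
Let $\der$ be the least set of pairs $(S_0,S)$, with $S_0\subseteq S\subseteq U$, such that:
\begin{enumerate}
\item $(R,S)\in\der$ whenever $R\in\R$ and $R\subseteq S$.
\item Let $(S_0,S)$ and $(S'_0,S')$ be in $\der$, and let $J\subseteq S\cap S'$ be closed in $SS'$. If $X\to A$ satisfies $X\subseteq J\cap S_0\cap S_0'$ and $A\in S_0'$, then $(S_0A,S)\in\der$.
\end{enumerate}
A set $S$ is \emph{attainable} if $(S,S)\in\der$.\hfill$\Box$
\end{definition}

In the second rule we have $A\in J\subseteq S$, because $J$ is closed in $SS'$. Every member of $\R$ is attainable, and every attainable set contains a member of $\R$. Hence, in a not-null design, the attainable sets are just the members of $\R$.

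\subsection{Obstructions and the Main Theorem}

\begin{definition}\label{def:obs}
A \emph{pattern} consists of attainable sets $S$ and $S'$, a set $W\subseteq S\cap S'$, and a dependency $Y\to B$ with $Y\subseteq S$ and $B\in W$. Writing $V=SS'$, we require that $W\setminus B$ be closed in $V$ and that one of the following hold:
\begin{itemize}
\item[{\sf P1}] $W\cap cl_S(Y)$ is a proper subset of $W$ and is closed in $V$.
\item[{\sf P2}] There is a dependency $Y'\to C$ with $Y'\subseteq S$ and $C\in W\setminus B$ such that $W\setminus C$ is closed in $V$.
\end{itemize}
An \emph{obstruction} is a pattern in which $W$ is not closed in $V$. A design is \emph{wild} if it has an obstruction, and \emph{tame} otherwise.\hfill$\Box$
\end{definition}

Let $X\to A$ be an exit of $W$ in $V$ in an obstruction. No subset of $W$ that is closed in $V$ can contain $X$. Therefore
\begin{equation}\label{eq:exit}
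B\in X;\qquad X\not\subseteq cl_S(Y)\ \text{ in case {\sf P1}};\qquad C\in X\ \text{ in case {\sf P2}}.
\end{equation}
As $B\in cl_S(Y)$, the set $X$ has at least two attributes in both cases.

\begin{example}\label{ex:designs}\rm
The following cases are settled using (\ref{eq:exit}).
\begin{enumerate}
\item If no left-hand side with two or more attributes contains a right-hand side, the design is tame. This covers star schemas and all sets of unary dependencies, cyclic or not.
\item $\{EC\to B,\ BC\to A\}$ is tame for every $\R$. The exit would be $BC\to A$, with $Y=EC$. But $BC\subseteq cl_S(Y)$, and $C$ is not a right-hand side.
\item $\{E\to B,\ BC\to A\}$ is wild when $U\in\R$: take $S=S'=U$, $W=BC$ and $Y=E$ in {\sf P1}. The dependencies of Figure~\ref{fig:zip} are wild in the same way, with $W=Street\,City$ and $Y=Zip$.
\item $\{E\to B,\ B\to E,\ BC\to A\}$ is tame for every $\R$. An obstruction would satisfy {\sf P1} with $Y=E$. The closed set $W\cap cl_S(E)$ would contain $B$, hence $E$, and then $W\setminus B$ would not be closed.
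\item $\{E\to B,\ BC\to A\}$ is tame for $\R=\{EB,ABC\}$, since no attainable set contains $EBC$. Adding $EC$ to $\R$ makes $EBC$ attainable, and gives an obstruction with $S=EBC$, $S'=ABC$ and $W=BC$.\hfill$\Box$
\end{enumerate}
\end{example}

Written out in full, the limit can have quadratic size: consider the rows $ab_1,\dots,ab_n$ with $A\to B$. We therefore use a \emph{shared representation}. It consists of sets of constants of total size $\bigO(n)$ and, for each $t$ and $A$, a pointer to a set equal to $\sigma_t^*(A)$. By Lemma~\ref{lem:least}(2), one scan of it decides the truth and the consistency of any given tuple.

Our lower bound does not depend on this representation. It applies to the \emph{cell problem}, which only asks whether each cell of $\Sigma^*$ has no value, one value or several values.

\begin{theorem}\label{th:main}
Let $\Delta$ be a fixed design.
\begin{enumerate}
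\item If $\Delta$ is tame, a shared representation of the limit of any $\Delta$-table with $n$ rows can be computed in expected time $\bigO(n\log n)$, or in deterministic time $\bigO(n\log^2n)$. The same total bounds hold if the rows arrive one at a time and the representation is updated after each arrival.
\item If $\Delta$ is wild, then triangle detection or 4-cycle detection in graphs with $m$ edges reduces, in deterministic time $\bigO(m\log m)$, to $\bigO(\log m)$ instances of the cell problem on $\Delta$-tables with $\bigO(m)$ rows.
\end{enumerate}
\end{theorem}

Both items are unconditional. They separate the two classes under the following assumption, which is discussed in Section~\ref{sec:lower}.
\begin{itemize}
\item[]{\bf\emph{Short cycle hypothesis}:} Neither triangles nor 4-cycles can be detected in expected time $m^{1+o(1)}$.
\end{itemize}
Under this hypothesis, the cell problem for $\Delta$ can be solved in expected time $n^{1+o(1)}$ if and only if $\Delta$ is tame. The criterion can also be checked effectively.

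\begin{proposition}\label{prop:test}
Tameness is decidable. For not-null designs given by $U$, $FD$ and $N$, it is decidable in polynomial time.
\end{proposition}
\begin{proof}
The proof is given in Appendix~\ref{app:test}.
\end{proof}

\section{Computational Issues}\label{sec:comp}

We present an algorithm that is fast and sound for every design (Section~\ref{sec:algo}), and show that it is complete for tame designs (Section~\ref{sec:complete}). We then treat wild designs (Section~\ref{sec:hard}) and queries (Section~\ref{sec:query}).

\subsection{The l-Chase Algorithm}\label{sec:algo}

For each attribute $A$ we maintain a graph on the rows, whose edges are called \emph{$A$-links}. Its components are the \emph{$A$-classes}, and $t\equiv_Au$ means that $t$ and $u$ are in the same $A$-class. Define
\[
\lambda_t(A)=\{u.A\mid u\equiv_At,\ A\in sch(u)\},\qquad S(t)=sch(\lambda_t).
\]
Rows $t$ and $u$ \emph{match on $A$} if $t.A$ and $u.A$ are defined and equal, or if $t\equiv_Au$ and $A\in S(t)$. Let $M(t,u)$ be the set of attributes on which they match. It is contained in the overlap of $\lambda_t$ and $\lambda_u$, and hence in $S(t)\cap S(u)$.

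Initially there are no links. A \emph{link step} chooses $X\to A$ and rows with $X\subseteq M(t,u)$ and $t\not\equiv_Au$, and adds the $A$-link $\{t,u\}$. The sets $\lambda_t(A)$, $S(t)$ and $M(t,u)$ can only grow under such steps.

Algorithm~\ref{algo} performs link steps using the signature method of Downey, Sethi and Tarjan \cite{DST}. Each class stores a label, its rows and its set of values. Labels are never reused.

\begin{algorithm}[ht]
\caption{The l-Chase Algorithm}\label{algo}
\small
\begin{algorithmic}[1]
\REQUIRE A table $T$ and a set $FD$; the queue and the dictionary are initially empty.
\ENSURE The classes, with their sets of values.
\FORALL{rows $r$ of $T$}
\STATE for each attribute, put $r$ in a new class with a new label; call {\sc Register}$(r)$
\WHILE{the queue is not empty}
\STATE remove a triple $(A,t,u)$ from the queue
\IF{$t\not\equiv_Au$}
\STATE add the $A$-link $\{t,u\}$
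\STATE move the rows and values of the class with fewer rows into the other class
\STATE call {\sc Register}$(w)$ for each row $w$ that was moved or whose $A$-cell became nonempty
\ENDIF
\ENDWHILE
\ENDFOR
\end{algorithmic}
\smallskip
{\bf Procedure} {\sc Register}$(t)$
\begin{algorithmic}[1]
\FORALL{$X\to A$ and $X'\subseteq X$ such that $X'\subseteq S(t)$ and $X\setminus X'\subseteq sch(t)$}
\STATE $key:=(X\to A,\ X',$ the labels of the classes of $t$ over $X'$, the values of $t$ over $X\setminus X')$
\STATE if some row $u$ is stored under $key$, add $(A,t,u)$ to the queue; otherwise store $t$ under $key$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:algo}
Let $\Delta$ be any fixed design and $T$ a $\Delta$-table with $n$ rows. Algorithm~\ref{algo} takes expected time $\bigO(n\log n)$, or deterministic time $\bigO(n\log^2n)$. When it stops:
\begin{enumerate}
\item For every $A$-link $\{t,u\}$ there is a dependency $Y\to A$ with $Y\subseteq M(t,u)$.
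\item If $X\to A$ and $X\subseteq M(t,u)$, then $t\equiv_Au$. In particular, $M(t,u)$ is closed in $S(t)\cup S(u)$.
\item $t\sqsubseteq\lambda_t\sqsubseteq\sigma_t^*$ for every row $t$.
\item $S(t)$ is attainable for every row $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
The class of a row at least doubles whenever the row is moved. So, for each attribute, a row is moved at most $\log_2n$ times, and its cell becomes nonempty at most once. A class has no more values than rows, and each registration handles a constant number of keys. The total work is thus $\bigO(n\log n)$ elementary and dictionary operations. Hashing gives the first bound and balanced search trees give the second.

\smallskip\noindent{\bf 1.} Classes only grow, so two rows that have produced the same key for $X\to A$ match on $X$ from then on. Every link is therefore added by a link step.

\smallskip\noindent{\bf 2.} Suppose that $X\subseteq M(t,u)$ at the end. Then, for some $X'\subseteq X$, the final keys of $t$ and $u$ are equal. Each row was registered after its last change, so both are in the $A$-class of the row stored under that key. If moreover $A\in S(t)\cup S(u)$, this class has a value, and $A\in M(t,u)$.

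\smallskip\noindent{\bf 3.} We show by induction on the steps that $t\equiv_Au$ implies $\sigma^*_t(A)=\sigma^*_u(A)$. This invariant gives $\lambda_t\sqsubseteq\sigma_t^*$. When a step uses $X\to A$ on $t$ and $u$, the m-tuples $\sigma_t^*$ and $\sigma_u^*$ therefore overlap on $X$. Their $A$-cells are equal by stability, so the invariant is preserved.

\smallskip\noindent{\bf 4.} Keep $S(t)$ and $M(t,u)$ for the final sets, and write $S_0(t)$ for the current schema of $\lambda_t$. We show that $(S_0(t),S(t))\in\der$ at all times. This holds initially because $sch(t)\in\R$.

A step changes a schema only if it joins an $A$-class $K$ without values to an $A$-class with a value. Order the rows of $K$ so that each row $t$ has an $A$-link to a row $u$ that is outside $K$ or earlier in the order. This link was created by some $X\to A$, so $X\subseteq M(t,u)\cap S_0(t)\cap S_0(u)$. By induction along the order, $(S_0(u)A,S(u))\in\der$. By item 2, we may apply Definition~\ref{def:att}(2) with $J=M(t,u)$, and we obtain $(S_0(t)A,S(t))\in\der$.
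\end{proof}

\begin{example}\rm
On the table of Figure~\ref{fig:zip}, the algorithm adds a $City$-link between rows 1 and 2 and stops. Rows 1 and 3 then overlap on $Street\,City$, but match only on $Street$. Thus the algorithm can miss inferences when the design is wild.\hfill$\Box$
\end{example}

\subsection{Completeness for Tame Designs}\label{sec:complete}

The next lemma is the core of the upper bound. Given two rows with a missed inference, we replace one of them by a neighbour that is closer to the origin of a shared value. If this replacement fails, we find an obstruction.

\begin{lemma}\label{lem:complete}
If $\Delta$ is tame, the family $(\lambda_t)$ computed from any $\Delta$-table is stable.
\end{lemma}
\begin{proof}
For rows $t$ and $t'$, put
\[
V(t,t')=S(t)\cup S(t'),\qquad L(t,t')=\{A\in S(t)\mid t\equiv_At'\}.
\]
Both sets are symmetric in $t$ and $t'$, and $L(t,t')\subseteq M(t,t')$. Call $(t,t',W)$ a \emph{fault} if:
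\begin{itemize}
\item $\lambda_t$ and $\lambda_{t'}$ overlap on $W$;
\item $W$ is closed in $L(t,t')$; and
\item some dependency $X\to A$ has $X\subseteq W$ and $A\in V(t,t')\setminus L(t,t')$.
\end{itemize}
If $t$ and $t'$ violate stability, taking their overlap for $W$ gives a fault. So it suffices to show that there are no faults.

Suppose that $\lambda_t(C)\cap\lambda_{t'}(C)\ne\emptyset$. Then there are two paths of $C$-links, possibly of length zero, one from $t$ to a row $w$ and one from $t'$ to a row $w'$, such that $w.C$ and $w'.C$ are defined and equal. Let $d_C(t,t')$ be the least total length of two such paths. The \emph{length} of a fault is the sum of $d_C(t,t')$ over all $C\in W\setminus L(t,t')$.

Assume that a fault exists. Choose one, $(t,t',W)$, with $|W|$ minimum and, subject to this, with minimum length. Let $X\to A$ be its dependency, and write $V=V(t,t')$ and $L=L(t,t')$. Let $K$ be the set of right-hand sides of the dependencies whose left-hand side is contained in $W$.

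\smallskip\noindent\emph{Step 1: consequences of minimality.}
Let $W'\subsetneq W$ be closed in $L$. As $(t,t',W')$ is not a fault, every dependency with left-hand side in $W'$ and right-hand side in $V$ has its right-hand side in $L$, and hence in $W'$. Thus
\begin{equation}\label{eq:min}
\text{every proper subset of $W$ that is closed in $L$ is closed in $V$.}
\end{equation}
If $C\in W\setminus L$, then $W\setminus C$ is closed in $L$, and so in $V$. Since $C\in V$ and no dependency contains its right-hand side on the left, this gives $C\notin K$. Hence
\begin{equation}\label{eq:K}
W\cap K\subseteq L.
\end{equation}
As $A\in K\setminus L$, we get $A\notin W$. So $W$ is not closed in $V$.

\smallskip\noindent\emph{Step 2: choice of a neighbour.}
If the length were zero, we would have $W\subseteq M(t,t')$, and Lemma~\ref{lem:algo}(2) would give $A\in L$. So $d_B(t,t')>0$ for some $B\in W\setminus L$. Take two paths that realize $d_B(t,t')$. By symmetry we may assume that the path from $t$ is nonempty; let $\{t,u\}$ be its first link.

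Put $S=S(t)$ and $S'=S(t')$. These sets are attainable by Lemma~\ref{lem:algo}(4), and both contain $W$. By Lemma~\ref{lem:algo}(1), there is a dependency $Y\to B$ with $Y\subseteq M(t,u)\subseteq S$. By Step 1, $W\setminus B$ is closed in $V$ and $W$ is not. Since $\Delta$ is tame, \emph{neither {\sf P1} nor {\sf P2} holds} for these data.

\smallskip\noindent\emph{Step 3: the neighbour matches $t$ on $W$.}
Since $L\subseteq S$, the set $W\cap cl_S(Y)$ is closed in $L$. If it were a proper subset of $W$, then (\ref{eq:min}) would give {\sf P1}. So $W\subseteq cl_S(Y)$. The set $M(t,u)$ contains $Y$ and is closed in $S$, and therefore
\[
W\subseteq M(t,u).
\]
By Lemma~\ref{lem:algo}(2), $t\equiv_Eu$ for every $E\in K$. It follows that
\begin{equation}\label{eq:same}
K\cap L(u,t')=K\cap L,\qquad K\cap V(u,t')=K\cap V.
\end{equation}
Hence $W$ is closed in $L(u,t')$, and $A\in V(u,t')\setminus L(u,t')$.

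\smallskip\noindent\emph{Step 4: a shorter fault.}
For each $C\in W$, we check that $\lambda_u$ and $\lambda_{t'}$ overlap on $C$, and we compare the contributions of $C$ to the two lengths.
\begin{itemize}
\item If $C=B$, then $\lambda_u(B)=\lambda_t(B)$ and $d_B(u,t')<d_B(t,t')$. The contribution decreases.
\item If $C\in K$, then $C$ belongs to both $L$ and $L(u,t')$, by (\ref{eq:K}) and (\ref{eq:same}). The cells overlap and the contribution remains zero.
\item Otherwise $C\notin K$ and $C\ne B$. Then $W\setminus C$ is closed in $L$, and hence in $V$ by (\ref{eq:min}). As {\sf P2} fails, there is no dependency $Y'\to C$ with $Y'\subseteq S$. By Lemma~\ref{lem:algo}(1), the $C$-class of $t$ is $\{t\}$. We have $t\ne t'$ because $V\neq L$, so $C\notin L$. Also $u\neq t$ and $C\in M(t,u)$, so $u.C=t.C$. In any pair of paths realizing $d_C(t,t')$, the path from $t$ is empty and can be replaced by the empty path at $u$. Thus the cells overlap, and $d_C(u,t')\le d_C(t,t')$.
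\end{itemize}
So $(u,t',W)$ is a fault of smaller length, which is a contradiction.
\end{proof}

\noindent{\sc Proof of Theorem~\ref{th:main}(1).}
Lemmas~\ref{lem:least}(1), \ref{lem:algo}(3) and~\ref{lem:complete} give $\lambda_t=\sigma^*_t$ for all $t$. The value sets of the classes have total size at most $|U|n$, so they form a shared representation. The time bounds are those of Lemma~\ref{lem:algo}. Finally, after each pass of its outer loop, the algorithm has finished its run on the rows read so far. This proves the claim about arriving rows.\hfill$\Box$

\subsection{Hardness for Wild Designs}\label{sec:hard}

Fix a pattern, not necessarily an obstruction, and one of the two cases that it satisfies. Put
\[
P=cl_S(Y),\quad D=W\setminus P\quad\text{in case {\sf P1}};\qquad\qquad
P=S,\quad D=\{C\}\quad\text{in case {\sf P2}};
\]
and let $Z=W\setminus BD$. Then $W$ is the disjoint union of $Z$, $B$ and the nonempty set $D$. The sets $ZB$ and $ZD$ are closed in $V$, and so is their intersection $Z$. Moreover, $ZB\subseteq P\subseteq S$, and $P$ is closed in $S$.

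Let $G$ be a tripartite graph with parts $G_0,G_1,G_2$. For $v\in G_0$, let $G_i(v)$ be the set of neighbours of $v$ in $G_i$. In each attribute we use as constants a symbol $0$, the vertices of $G$, and \emph{fresh} constants, each of which occurs only once. The table $T_G$ has the following rows.
\begin{itemize}
\item For $v\in G_0$, a row $r_v$ over $S$, with $0$ on $Z$, $v$ on $P\setminus Z$, and fresh constants on $S\setminus P$.
\item For $v\in G_0$ and $y\in G_1(v)$, a row $r_{vy}$ built like $r_v$, with its own fresh constants, except that it has $y$ on $B$.
\item For $v\in G_0$ and $z\in G_2(v)$, a row $r_{vz}$ built like $r_v$, with its own fresh constants, except that it has $z$ on every attribute of $D$.
\item For each edge $yz$ with $y\in G_1$ and $z\in G_2$, a row $r_{yz}$ over $S'$, with $0$ on $Z$, $y$ on $B$, $z$ on $D$, and fresh constants elsewhere.
\end{itemize}
The rows $r_v$, $r_{vy}$ and $r_{vz}$ form the \emph{star} of $v$, and the rows $r_{yz}$ are called \emph{probes}. Two distinct rows are \emph{separated} if they do not belong to the same star.

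We define a candidate $(\tau_r)$ for the limit. For a probe, $\tau_r=r$. For a row $r$ in the star of $v$, we obtain $\tau_r$ from $r$ by replacing its $B$-cell with $\{v\}\cup G_1(v)$ and, in case {\sf P2} only, its $C$-cell with $\{v\}\cup G_2(v)$. Note that $sch(\tau_r)=sch(r)$.

\begin{lemma}\label{lem:gadget}
Let $\Sigma^*$ be the limit of $T_G$.
\begin{enumerate}
\item $\tau_r\sqsubseteq\sigma_r^*$ for every row $r$.
\item If $r$ and $s$ are separated, the overlap of $\tau_r$ and $\tau_s$ is $Z$, $ZB$, $ZD$ or $W$. The overlap $W$ never occurs between two probes. It occurs between the stars of $v\ne v'$ exactly when $v$ and $v'$ have common neighbours in both $G_1$ and $G_2$. It occurs between the star of $v$ and $r_{yz}$ exactly when $vyz$ is a triangle.
\item Suppose that $W$ is closed in $sch(r)\cup sch(s)$ for all separated rows $r,s$ such that $\tau_r$ and $\tau_s$ have overlap $W$. Then $\sigma_r^*=\tau_r$ for every row $r$.
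\end{enumerate}
\end{lemma}
\begin{proof}
{\bf 1.} In case {\sf P1}, all rows of a star agree on $P\setminus B$, which contains $Y$. They therefore have the same $B$-cell in $\Sigma^*$.

In case {\sf P2}, $r_{vy}$ agrees with $r_v$ on $S\setminus B\supseteq Y$, so the two rows have the same $B$-cell in $\Sigma^*$. Likewise, $r_{vz}$ and $r_v$ have the same $C$-cell. Thus in $\Sigma^*$ every row of the star overlaps $r_v$ on all of $S$. Applying $Y\to B$ and $Y'\to C$ again, all these rows have the same $B$-cell and the same $C$-cell.

\smallskip\noindent{\bf 2.} Separated rows agree on $Z$ and share no constant outside $W$. They can share only vertices of $G_1$ on $B$, and only vertices of $G_2$ on $D$. If they share a vertex on one attribute of $D$, they share it on all of $D$. This gives the four possible overlaps.

The overlap is $W$ exactly when the two m-tuples share some $y$ and some $z$. A probe is determined by its pair $y,z$, and some m-tuple in the star of $v$ contains both $y$ and $z$ exactly when both are neighbours of $v$. The remaining claims follow.

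\smallskip\noindent{\bf 3.} By item 1 and Lemma~\ref{lem:least}(1), it suffices to prove that $(\tau_r)$ is stable. For two distinct rows of one star, the cells are equal on $P$, disjoint on $S\setminus P$ and empty outside $S$. As $P$ is closed in $S$, these rows satisfy the stability condition.

Now let $r$ and $s$ be separated, and let $\tau_r$ and $\tau_s$ overlap on the left-hand side of $X\to A$. If $A\notin sch(r)\cup sch(s)$, both $A$-cells are empty. Otherwise, by item 2 and the assumption, the overlap is closed in $sch(r)\cup sch(s)$, so it contains $A$. We have $X\subseteq W\setminus A$. Since $W\setminus B$ is closed in $V$, it follows that $A\ne B$. Similarly, $A\neq C$ in case {\sf P2}. The two $A$-cells are therefore intersecting singletons, so they are equal.
\end{proof}

The schemas $S$ and $S'$ need not belong to $\R$. The next lemma replaces each row by a bounded number of permitted rows.

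\begin{lemma}\label{lem:transfer}
Let $T$ be a table whose rows have attainable schemas, and let $\Sigma^*$ be its limit. In linear time one can build a $\Delta$-table $T'$ that has, for each $r\in T$, a block of $\bigO(1)$ rows with a distinguished row $r'$, and no other rows. The limit $(\pi_h)$ of $T'$ satisfies:
\begin{enumerate}
\item $\sigma_r^*\sqsubseteq\pi_{r'}$ for every $r\in T$.
\item If $sch(\sigma_r^*)=sch(r)$ for all $r\in T$, then $\pi_{r'}=\sigma_r^*$ for all $r$. In that case, for $h$ in the block of $r$, every cell $\pi_h(A)$ that contains a constant of $T$ is a subset of $\sigma_r^*(A)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:transfer}.
\end{proof}

\noindent{\sc Proof of Theorem~\ref{th:main}(2).}
Fix an obstruction. Let $G'$ be a simple graph with $m$ edges and no isolated vertices.

\smallskip\noindent\emph{Case 1: $W$ is closed in $S$.}
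We reduce from triangle detection. Choose an exit $X\to A$ of $W$ in $V$; necessarily $A\in S'\setminus S$. Let $G_0,G_1,G_2$ be three copies of the vertex set of $G'$, and join vertices in different parts when their originals are adjacent. Then $G$ has a triangle if and only if $G'$ has one.

If there is no triangle, the overlap $W$ occurs among separated rows only between two stars, whose rows have schema $S$. By Lemma~\ref{lem:gadget}(3), $\Sigma^*=(\tau_r)$, so every star row has an empty $A$-cell. If $vyz$ is a triangle, then by Lemma~\ref{lem:gadget}(1,2) some row in the star of $v$ overlaps $r_{yz}$ on $X$ in $\Sigma^*$. That row receives the $A$-value of the probe.

By Lemma~\ref{lem:transfer}, $G'$ thus has a triangle if and only if $\pi_{r'}(A)\ne\emptyset$ for some star row $r$. We use item 2 of that lemma when there is no triangle, and item 1 when there is one.

\smallskip\noindent\emph{Case 2: $W$ is not closed in $S$.}
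We reduce from 4-cycle detection. Choose an exit $X\to A$ of $W$ in $S$, and number the vertices of $G'$ in binary with $\bigO(\log m)$ bits. For each bit position, build a graph $G$ as follows. The part $G_0$ is a copy of the vertex set. A second copy is divided into $G_1$ and $G_2$ according to that bit. Vertices of $G_0$ are joined to those of $G_1\cup G_2$ as in $G'$. There are no edges between $G_1$ and $G_2$, so $T_G$ has no probes.

Call $G$ \emph{positive} if two distinct vertices of $G_0$ have common neighbours in both $G_1$ and $G_2$. Such vertices and neighbours form a 4-cycle of $G'$. Conversely, if $vyv'z$ is a 4-cycle of $G'$, then $G$ is positive for any bit on which $y$ and $z$ differ.

If $G$ is not positive, then $\Sigma^*=(\tau_r)$ by Lemma~\ref{lem:gadget}(3), and all $A$-cells are singletons because $A\in S\setminus W$. If $G$ is positive, two rows from different stars overlap on $X$ in $\Sigma^*$. They have different $A$-values in $T_G$, so their common $A$-cell has at least two values. By Lemma~\ref{lem:transfer}, $G$ is positive if and only if $|\pi_{r'}(A)|\geq2$ for some $r$.

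\smallskip
In both cases, each table has $\bigO(m)$ rows and is built in time $\bigO(m)$.\hfill$\Box$

\subsection{Computing Consistent Answers}\label{sec:query}

Consider a fixed query $Q:$ {\tt select} $X$ {\tt from} $T$ {\tt [where} $\Gamma${\tt ]}. In \cite{LS23}, its \emph{weakly consistent answer} is the set of true and consistent tuples over $X$ that have a true super-tuple defined on the attributes of $\Gamma$ and satisfying $\Gamma$. A \emph{projection query} has no condition. For such a query, the weakly consistent, consistent and strongly consistent answers of \cite{LS23} all equal the set of true and consistent tuples over $X$.

A fast chase does not by itself make this set easy to list, because each candidate may be made inconsistent by any other row. The criterion of Section~\ref{sec:tame} also decides when this difficulty arises. Let $\Omega$ be a new attribute, and put
\[
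\Delta^X=\bigl(U\Omega,\ FD\cup\{X\to\Omega\},\ \{R\Omega\mid R\in\R\}\bigr).
\]

\begin{theorem}\label{th:query}
Let $\Delta$ be a fixed tame design, and $X$ a nonempty subset of $U$.
\begin{enumerate}
\item If $\Delta^X$ is tame, the consistent answer to {\tt select} $X$ {\tt from} $T$ can be computed on $\Delta$-tables in expected time $\bigO(n\log n)$, or in deterministic time $\bigO(n\log^2 n)$. So can the weakly consistent answer when a fixed condition is added whose atoms compare attributes with constants.
\item If $\Delta^X$ is wild, triangle detection reduces in linear time to computing the consistent answer to {\tt select} $X$ {\tt from} $T$ on $\Delta$-tables.
\end{enumerate}
\end{theorem}
\begin{proof}
{\bf 1.} Give each row its own $\Omega$-value and run Algorithm~\ref{algo} for $\Delta^X$. As $\Omega$ occurs in no left-hand side, the cells over $U$ are those of $\Sigma^*$. The $\Omega$-classes are the components of the graph that joins two rows when their m-tuples overlap on $X$.

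A tuple $x$ over $X$ is true and consistent if and only if, in some component, all rows have exactly the singleton cells of $x$ on $X$. Indeed, if $x$ is true and consistent, the rows containing $x$ have these cells by Lemma~\ref{lem:least}(2). Any neighbour of such a row contains $x$, so these rows form a component. Conversely, given such a component, every row containing $x$ belongs to it. One scan therefore lists the answer.

With a condition $\Gamma$, we keep $x$ if some row of its component contains a tuple satisfying $\Gamma$. For each $A$-class, compute the set of truth vectors that its values give to the atoms on $A$. This takes linear time in total, and each set has constant size. Each row can then be tested in constant time.

\smallskip\noindent{\bf 2.} Take an obstruction of $\Delta^X$ with one of its exits, and delete $\Omega$ from $S$, $S'$ and $W$. We claim that the result is a pattern of $\Delta$. Deleting $\Omega$ preserves closedness and commutes with taking closures, because $\Omega$ occurs in no left-hand side. By induction on Definition~\ref{def:att}, it also preserves attainability. By (\ref{eq:exit}), $B$ and $C$ differ from $\Omega$, and the inclusion in {\sf P1} remains proper. This proves the claim.

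Since $\Delta$ is tame, $W$ is closed in $V$ in the new pattern. The exit must therefore have been $X\to\Omega$. Hence $X\subseteq W$, and (\ref{eq:exit}) gives $B\in X$ and $X\cap D\ne\emptyset$.

Let $G$ be any tripartite graph. By Lemma~\ref{lem:gadget}(3), the limit of $T_G$ is $(\tau_r)$. Build the $\Delta$-table $T'_G$ of Lemma~\ref{lem:transfer}; item 2 of that lemma applies. For each probe, the tuple $x_{yz}=r_{yz}.X$ contains both $y$ and $z$, and it is true in $T'_G$.

If $vyz$ is a triangle, then $x_{yz}\sqsubseteq\tau_r=\pi_{r'}$ for some row $r$ in the star of $v$. The $B$-cell of this row contains $v$ and $y$, so $x_{yz}$ is inconsistent. If $yz$ lies in no triangle, then $x_{yz}\sqsubseteq\tau_r$ only for $r=r_{yz}$. By Lemma~\ref{lem:transfer}(2), any $h$ with $x_{yz}\sqsubseteq\pi_h$ then lies in the block of this probe and has singleton cells on $X$, so $x_{yz}$ is consistent. Thus $G$ is triangle-free if and only if the answer contains every $x_{yz}$, which can be checked in linear time by radix sorting.
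\end{proof}

\begin{example}\rm
The running example of \cite{LS23} has $U=\{Emp,Sal,Dept\}$, the dependency $Emp\to Sal$, and arbitrary nulls. This design is tame. So is $\Delta^X$ for $X=Emp\,Dept$, by Example~\ref{ex:designs}(1). For $X=Emp\,Sal$, an obstruction would have $B=Sal$ and $Emp\in W\setminus B$, which is impossible. For $X=Sal\,Dept$, however, $\Delta^X$ is wild by Example~\ref{ex:designs}(3). Listing the true and consistent salary--department pairs is therefore at least as hard as detecting a triangle.\hfill$\Box$
\end{example}

\section{Related Work}\label{sec:related}

We compare our results first with those on the same semantics, then with work on merging values, and finally with other lower bounds.

\subsection{Comparison with the Approach in \cite{LS23}}

The semantics comes from the partition model of Spyratos \cite{Spy87}, which Laurent and Spyratos extended to inconsistent tables \cite{LS21,LS23}. The limit interpretation, m-tuples and the notions of consistent answer are theirs. Their later paper \cite{LS25} restates the general bound $\bigO(n^3\delta^2)$ and gives $\bigO(n\log n)$ algorithms for star schemas. It also treats repair-based answers and aggregates, which we do not consider.

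Theorem~\ref{th:main}(1) replaces the general bound by a near-linear one, independent of $\delta$, on a class that strictly contains star schemas. By Theorem~\ref{th:main}(2), no design can be added to this class unless the short cycle hypothesis fails.

\subsection{Comparison with Congruence Closure and Entity Resolution}

The dictionary of keys and the rule of moving the smaller class are taken from the congruence closure algorithm of Downey, Sethi and Tarjan \cite{DST}, who also applied it to the classical test for lossless joins. That method relies on the transitivity of equality. Overlap of cells is not transitive, and Lemma~\ref{lem:complete} shows that the method nevertheless suffices for tame designs.

Merging values by union, and comparing the resulting sets by intersection, also appear in entity resolution \cite{BKL,Bienvenu,Fagin}. In particular, Bienvenu et al.\ \cite{Bienvenu} describe local merges by an equivalence relation on cells, as we do in Section~\ref{sec:algo}. Bertossi and Gardezi \cite{BG} prove a dichotomy for certain pairs of matching dependencies, in which accidental similarities between updated values are a source of hardness. Their semantics is different, and their boundary is that of polynomial time.

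\subsection{Comparison with Other Lower Bounds}\label{sec:lower}

Sets of functional dependencies have been classified for other tasks, such as computing optimal repairs \cite{LKR}. Encoding triangles is the standard way to rule out linear-time query evaluation; see the survey \cite{Mengel}. In our setting, inferred values trigger further inferences, so the reduction must control the whole limit. The closure conditions of Definition~\ref{def:obs} provide this control.

The classical bounds of Alon, Yuster and Zwick \cite{AYZ} are $m^{2\omega/(\omega+1)+o(1)}$ for triangles, where $\omega\geq2$ is the exponent of matrix multiplication, and $\bigO(m^{4/3})$ for 4-cycles. Abboud et al.\ \cite[Corollary~1.11]{ABKZ} show that 4-cycles cannot be detected in time $\bigO(m^{1.11})$, provided that triangle detection in $\nu$-vertex graphs of maximum degree $\sqrt{\nu}$ needs randomized time $\nu^{2-o(1)}$. Such graphs have at most $\nu^{3/2}$ edges, so this assumption implies both halves of the short cycle hypothesis. The 3SUM, APSP and hyperclique hypotheses have recently been refuted \cite{AVW,Fischer}. We use none of them, and to our knowledge the short cycle hypothesis remains open.

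\section{Concluding Remarks and Future Work}\label{sec:concl}

For every fixed design, the limit interpretation either can be computed in near-linear time or is at least as hard, up to a logarithmic factor, as detecting a triangle or a 4-cycle. One algorithm serves all designs of the first kind, and a decidable criterion tells which case applies. The same criterion classifies projection queries over tame designs.

Three questions remain. First, we give no new upper bound for wild designs, and their exact exponents are unknown. Second, for queries with a selection condition, Theorem~\ref{th:query} gives only an upper bound, and only for weakly consistent answers and comparisons with constants. Third, Algorithm~\ref{algo} supports insertions but not deletions, and deletions may require a smaller class of designs.

\appendix
\section{Proof of Proposition~\ref{prop:test}}\label{app:test}

The set $\der$ is finite and can be computed by applying its rules until nothing changes. There are finitely many candidates for an obstruction, so tameness is decidable.

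Now let $\Delta$ be a not-null design with not-null set $N$. We claim that $\Delta$ is wild if and only if there are dependencies $X\to A$ and $Y\to B$ with $B\in X$, and a set $W$, for which one of the following holds.
\begin{enumerate}
\item With $S=NXY$ and $V=SA$, we have $X\subseteq W\subseteq V\setminus A$, and both $W\setminus B$ and $W\cap cl_S(Y)$ are closed in $V$.
\item For some $Y'\to C$ with $C\in X\setminus B$, and with $S=NXYY'$ and $V=SA$, we have $X\subseteq W\subseteq V\setminus A$, and both $W\setminus B$ and $W\setminus C$ are closed in $V$.
\end{enumerate}
Either condition gives an obstruction with $S'=V$. Indeed, $S$ and $V$ are attainable, $W\subseteq S$, and $X\to A$ is an exit of $W$. In the first case, $W\cap cl_S(Y)$ differs from $W$ because it is closed in $V$ and $W$ is not.

Conversely, take an obstruction with sets $S_1$, $S_1'$, $W_1$ and $V_1=S_1S_1'$, and with an exit $X\to A$. By (\ref{eq:exit}), $B\in X$, and also $C\in X$ in case {\sf P2}. Define $S$ and $V$ as in the corresponding condition above. Then $S\subseteq S_1$ and $V\subseteq V_1$. Put $W=W_1\cap V$. As $A\notin W_1$, we have $X\subseteq W\subseteq V\setminus A\subseteq S$.

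Intersecting a set closed in $V_1$ with $V$ gives a set closed in $V$. So $W\setminus B$ is closed in $V$, and so is $W\setminus C$ in case {\sf P2}. In case {\sf P1}, consider a dependency with left-hand side in $W\cap cl_S(Y)$ and right-hand side $E\in V$. Its left-hand side lies in $W_1\cap cl_{S_1}(Y)$, which is closed in $V_1$. Hence $E\in W_1\cap V=W\subseteq S$, and then $E\in cl_S(Y)$. This proves the claim.

There are $\bigO(|FD|^3)$ choices of dependencies. For each choice, the closure requirements have the form ``$W\cap Q$ is closed in $V$'', for two known sets $Q\subseteq V$. Introduce one Boolean variable for each statement ``$E\in W$''. For every dependency $X_1\to E$ with $X_1\subseteq Q$ and $E\in V$, the requirement says that $X_1\subseteq W$ implies $E\in W$ if $E\in Q$, and that $X_1\not\subseteq W$ if $E\notin Q$. These are Horn clauses, as are the conditions $X\subseteq W\subseteq V\setminus A$. Satisfiability of Horn clauses is decidable in polynomial time.\hfill$\Box$

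\section{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

A \emph{realization} of a pair $(S_0,S)$ consists of a $\Delta$-table $H$, a stable family $(\hat h)_{h\in H}$ of ordinary tuples with $h\sqsubseteq\hat h$, and a row $g$ of $H$. We require that $sch(\hat g)=S$ and that, in the limit of $H$, the cells of $g$ on $S_0$ be nonempty. By Lemma~\ref{lem:least}(1), the limit of $H$ is contained in $(\hat h)$. We write $\hat h(A)$ for the $A$-cell of $\hat h$, which is a singleton or empty.

We first show by induction that every pair in $\der$ has a realization. For Definition~\ref{def:att}(1), take one row over $R$ and extend it to a tuple over $S$.

For Definition~\ref{def:att}(2), take realizations $(H,g)$ and $(H',g')$ of the two premises, with disjoint rows and constants. Form their union, identifying $\hat g.E$ with $\hat g'.E$ for each $E\in J$. To check stability, let $h\in H$ and $h'\in H'$, and suppose that $\hat h$ and $\hat h'$ overlap on the left-hand side of $X_1\to A_1$. Then $X_1\subseteq J$, and the four tuples $\hat h,\hat g,\hat g',\hat h'$ agree on $X_1$. It follows that
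\[
\hat h(A_1)=\hat g(A_1)=\hat g'(A_1)=\hat h'(A_1).
\]
The outer equalities hold by stability on each side. The middle one holds because $J$ is closed in $SS'$, so either $A_1\in J$ or $A_1\notin SS'$.

In the limit of the union, $g$ and $g'$ have nonempty cells on $X$. As $X\subseteq J$, these cells are equal singletons. Since $g'$ has an $A$-value, so does $g$. Thus the union realizes $(S_0A,S)$.

\smallskip
Now fix a realization of $(S,S)$ for each attainable $S$. The block of a row $r\in T$ is a copy of the realization for $S=sch(r)$. In this copy, each $\hat g.A$ is renamed $r.A$, and every other constant is replaced by a new constant private to the block. Let $r'$ be the copy of $g$, so that its extension is $r$. This construction takes linear time.

\smallskip\noindent{\bf 1.} The limit of the block alone already gives $r'$ all the values of $r$. Hence $r\sqsubseteq\pi_{r'}$. The family $(\pi_{r'})_{r\in T}$ is stable, so it contains $\Sigma^*$ by Lemma~\ref{lem:least}(1).

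\smallskip\noindent{\bf 2.} For $h$ in the block of $r$, define
\[
\rho_h(A)=\begin{cases}\sigma_r^*(A)&\text{if }\hat h(A)=r(A),\\ \hat h(A)&\text{otherwise.}\end{cases}
\]
In the first case, the assumption on schemas ensures that the cell is empty exactly when $\hat h(A)$ is. In the second case, the cell is empty or consists of one private constant. We have $h\sqsubseteq\rho_h$ and $\rho_{r'}=\sigma_r^*$.

We show that $(\rho_h)$ is stable. Let $\rho_h$ and $\rho_k$ overlap on the left-hand side of $X\to A$. If $h$ and $k$ are in the same block, then $\hat h$ and $\hat k$ overlap on $X$. So $\hat h(A)=\hat k(A)$, and hence $\rho_h(A)=\rho_k(A)$.

Otherwise they are in the blocks of distinct rows $r$ and $s$, which share no private constant. Then $\hat h$ overlaps $r$ on $X$, $\hat k$ overlaps $s$ on $X$, and $\sigma_r^*$ overlaps $\sigma_s^*$ on $X$. Stability within the two blocks gives $\hat h(A)=r(A)$ and $\hat k(A)=s(A)$. Stability of $\Sigma^*$ then gives
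\[
\rho_h(A)=\sigma_r^*(A)=\sigma_s^*(A)=\rho_k(A).
\]
By Lemma~\ref{lem:least}(1), $\pi_h\sqsubseteq\rho_h$ for all $h$. Together with item 1, this proves both assertions of item~2.\hfill$\Box$

\end{document}
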